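# The Period of Myopic Play Against Small-Rate Hedge in Completely Mixed Games: A Formula for Three Actions and PSPACE-Completeness in General

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that one player of a repeated zero-sum game runs the Hedge algorithm and the other answers with myopic best responses. For $2\times2$ integer games without dominant actions, Guo and Mu showed that play enters a cycle whose length is the common denominator $T^*$ of the responder's equilibrium strategy. For larger games, cycles are known to exist, but their length has not been determined. We study this length for integer games with a unique, fully mixed equilibrium, when the learning rate is sufficiently small and ties are broken by the smallest index. We prove that the period equals $T^*$ in every such $3\times3$ game. For each size $n\ge4$, no function of the equilibrium bounds the period. Deciding whether the period equals $T^*$ is PSPACE-complete, even for games of one fixed size in which both equilibrium strategies are uniform.

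**Key Words:** Repeated games, Hedge algorithm, Myopic best response, Periodicity, Computational complexity

## 1 Introduction

Learning algorithms are now common opponents in repeated interactions. A player who knows the opponent's algorithm can anticipate every move, and the simplest use of this knowledge is to best respond at each stage. It is then natural to ask whether the resulting play can be read off from the payoff matrix.

Most research on playing against a learner concerns payoffs. Deng et al. [8] compared the attainable payoff with the Stackelberg value. Assos et al. [4] and Su and Vlatakis-Gkaragkounis [16] studied the surplus over the value of a zero-sum game. Assos et al. [5] showed that optimal planning against multiplicative weights is intractable in general-sum games.

Less is known about the play itself. Freund and Schapire [9] showed that Hedge against best responses approximately solves a zero-sum game. Guo and Mu [10, 11] proved that in $2\times2$ integer games without dominant actions, this *Hedge-myopic system* becomes periodic. They gave a formula for the least period and used the cycle to derive the optimal play. Their period is the least common denominator $T^*$ of the responder's equilibrium strategy. Guo, Mu and Yang [12] extended periodicity to rational $n\times n$ games with a unique interior equilibrium and a small learning rate. They proposed to compute exact equilibria by averaging over a cycle. Their proof uses the pigeonhole principle and does not determine how long the cycle is.

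This paper determines how far the period formula extends. For integer games with a unique, fully mixed equilibrium, sufficiently small learning rates and smallest-index tie-breaking, we prove the following.

1. In every $3\times3$ game the least period is exactly $T^*$ (Theorem 3).
2. For every $n\ge4$, there are $n\times n$ games with one common equilibrium and unbounded periods (Theorem 6).
3. Deciding whether the period equals $T^*$ is PSPACE-complete, even for one fixed size and uniform equilibrium strategies. When $n$ grows, the period can be $2^{\Omega(n)}$ although $T^*=n$ and the entries are polynomial in $n$ (Theorem 7).

Thus no polynomial-time formula for the period exists in general, unless P = PSPACE. Neither equilibrium computation nor planning causes this difficulty. In the hard games the equilibrium is known in advance, the learner starts at it and stays within distance $O(\eta)$ of it, and the responder never looks ahead.

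The small-rate limit of the system is known elsewhere as herding [18] or error diffusion. Adler et al. showed that its orbits are absorbed by a fundamental domain of a torus for non-obtuse triangles [1] and, under an ergodicity assumption, for acute simplices [2]; see also Volk [17]. Our first result is a periodic counterpart with no condition on angles.

Learning dynamics are also known to perform computation. Andrade et al. [3] proved Turing completeness of replicator dynamics. Chatziafratis et al. [7] encoded polynomial-space computation in online gradient descent, using a dimension and a data sequence that grow with the instance. Our third result uses their idea of repeatedly evaluating and erasing a circuit, and the idea of driving a symmetric network by a clock, as in Orponen [14]. Here, however, the dimension is fixed, the best responses must generate the clock themselves, and all actions must be used equally often.

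Section 2 formulates the problem, and Section 3 reduces it to a linear rule. Sections 4, 5 and 6 prove the three results in order. Section 7 concludes.

## 2 Problem Formulation

Players X and Y each have actions $1,\dots,n$. The matrix $A=(A_{ij})\in\mathbb Z^{n\times n}$ gives the loss of X and the payoff of Y. Rational matrices reduce to this case by rescaling the learning rate. We write $|A|_{\max}=\max_{i,j}|A_{ij}|$, $\mathbf 1$ for the all-ones vector, and $|\cdot|$ for the Euclidean norm.

We assume that the game is *completely mixed*: it has a unique equilibrium $(x^*,y^*)$, and both strategies have full support. Let $v$ be its value. The quantities $x^*,y^*,v$ are rational. Define
$$T^*=\min\{q\in\mathbb Z_{\ge1}:\ qy^*\in\mathbb Z^n\}.$$

Player X uses Hedge with a constant rate $\eta>0$, and player Y takes the myopic best response:
$$x_{i,t}=\frac{\exp(-\eta\sum_{\tau<t}A_{ij_\tau})}{\sum_{l}\exp(-\eta\sum_{\tau<t}A_{lj_\tau})},\qquad j_t=\min\arg\max_j\ x_t^TAe_j. \tag{1}$$
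In particular, $x_1$ is uniform. The tie-breaking rule is that of [12]. We let (1) run forever, so a game with $T$ stages is an initial segment of this play.

When $(j_t)$ is eventually periodic, $P(A,\eta)$ denotes its least eventual period. The problem is to determine $P(A,\eta)$ for small $\eta$.

## 3 Method: States and Greedy Paths

Equip $\mathbb R^n$ with the inner product $\langle u,w\rangle=\sum_ix_i^*u_iw_i$ and its norm $\|\cdot\|$. Put
$$E=\{u:\langle u,\mathbf 1\rangle=0\},\qquad a_j=Ae_j-v\mathbf 1.$$
Since the equilibrium has full support, $a_j\in E$ and $\sum_jy_j^*a_j=0$.

Up to scaling, this is the only linear relation among the $a_j$. Otherwise, adding a small multiple of another relation to $y^*$ and normalizing would give a second optimal strategy. Hence the $a_j$ are the vertices of a simplex in $E$ with $0$ in its interior. If $\rho>0$ is the distance from $0$ to its boundary, then
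$$\max_j\langle s,a_j\rangle\ge\rho\|s\|\qquad(s\in E). \tag{2}$$

The *state* $s_t$ is the unique vector in $E$ with $x_{i,t}\propto x_i^*e^{\eta s_{i,t}}$. By (1),
$$s_{t+1}=s_t-a_{j_t},\qquad j_t\text{ maximizes }V_j^\eta(s_t),\qquad V_j^\eta(s)=\eta^{-1}\langle e^{\eta s},a_j\rangle, \tag{3}$$
where the exponential acts on each coordinate.

As $\eta\to0$, $V^\eta_j(s)$ tends to $\langle s,a_j\rangle$ uniformly on bounded sets. We call $\langle s,a_j\rangle$ the *score* of $j$ at $s$, and an action of maximal score *greedy*. A *greedy path* is a sequence $s_{t+1}=s_t-a_{j_t}$ in which every $j_t$ is greedy, with ties resolved arbitrarily.

Let $\bar a=\max_j\|a_j\|$. By (2), a greedy path satisfies $\|s_{t+1}\|^2\le\|s_t\|^2-2\rho\|s_t\|+\bar a^2$. So every greedy path from $0$ satisfies
$$\|s_t\|\le \bar a+\bar a^2/(2\rho). \tag{4}$$
This is an easy case of the perceptron cycling theorem [6].

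The periodicity in the next lemma is due to [12]. We give a proof because we need bounds that are uniform in $\eta$.

**Lemma 1.** *There are constants $R$ and $C$, depending only on $A$, with the following property for all sufficiently small $\eta$. For $t\ge C/\eta$, we have $\|s_t\|\le R$, and the state and action sequences are periodic with the same least period. This period is a multiple of $T^*$ and is at most $C$.*

*Proof.* For $u\in E$, let
$$Z(u)=\sum_ix_i^*e^{u_i}-1=\sum_ix_i^*(e^{u_i}-1-u_i).$$
Put $u_t=\eta s_t$, and note that $u_1$ does not depend on $\eta$. On the compact set $\mathcal K=\{u\in E:Z(u)\le Z(u_1)+1\}$, we have $\sqrt{Z(u)}\ge c_0\|u\|$ for some $c_0>0$.

For $u\in\mathcal K$, let $w$ be the orthogonal projection of $e^u$ onto $E$. Convexity of $Z$ gives $\langle w,u\rangle\ge Z(u)$, so $\|w\|\ge c_0\sqrt{Z(u)}$. Put $\Phi_t=Z(u_t)/\eta^2$. By (2), (3) and Taylor's formula, whenever $u_t\in\mathcal K$ and $\eta\le1$,
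$$\Phi_{t+1}\le\Phi_t-c_1\sqrt{\Phi_t}+c_2,$$
where $c_1=\rho c_0$ and $c_2>0$ do not depend on $\eta$.

If $\sqrt{\Phi_t}\ge2c_2/c_1$, then $\sqrt{\Phi_{t+1}}\le\sqrt{\Phi_t}-c_1/4$. Otherwise $\Phi_{t+1}\le\Phi_*:=4c_2^2/c_1^2+c_2$. When $\eta^2\Phi_*\le1$, induction shows that $u_t$ stays in $\mathcal K$. Moreover, $\Phi_t\le\Phi_*$ after $O(1/\eta)$ stages. Take $R=\sqrt{\Phi_*}/c_0$.

The states lie in a translate of the lattice generated by the rational vectors $a_j$. The number of such points in the ball of radius $R$ is bounded independently of $\eta$. Each state determines the next, so the states enter a cycle of bounded length after boundedly many further stages.

A period of the states is a period of the actions. Conversely, if the actions have period $P$, then $s_{t+P}-s_t$ is constant, and boundedness forces it to be zero. The action counts over a period are then a linear relation among the $a_j$, so they equal $Py^*$. Hence $T^*$ divides $P$. □

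Call a completely mixed game *centered* if all column sums of $A$ vanish. Then $v=0$, $x^*$ is uniform, $s_1=0$, and $a_j$ is the $j$-th column of $A$.

Conversely, suppose that $A$ has zero column sums and its kernel is spanned by a positive probability vector $y^*$. Then $(\mathbf 1/n,y^*)$ is an equilibrium. Every equilibrium satisfies $x^TA=0$ and $Ay=0$, so it is the only one, and the game is centered.

**Lemma 2.** *Let the game be centered.*

*(i) If $R\ge1$, $|s_t|\le R$ and $\eta<1/(2R^2|A|_{\max})$, then $j_t$ is greedy.*

*(ii) For all sufficiently small $\eta$, the system follows one and the same greedy path. At state $s$, it takes the smallest $j$ that lexicographically maximizes $\big(\sum_is_i^kA_{ij}\big)_{k=1}^{n-1}$.*

*Proof.* (i) Since $|e^u-1-u|\le u^2$ for $|u|\le1$, we have
$$|nV_j^\eta(s_t)-s_t^Ta_j|\le\eta R^2|A|_{\max}<\tfrac12.$$
The numbers $s_t^Ta_j$ are integers, so a maximizer of $V^\eta_j(s_t)$ also maximizes them.

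(ii) By (i), (4) and induction, for small $\eta$ the path is greedy and stays in a fixed finite set. At a state $s$, actions $j$ and $l$ are compared through the sign of $\sum_i(A_{ij}-A_{il})e^{\eta s_i}$. For small $\eta$, this is the sign of the first nonzero Taylor coefficient. The coefficient of order $0$ vanishes. If those of orders $1,\dots,n-1$ also vanish, the function is identically zero by the Vandermonde determinant. □

Following [10], we call the path in (ii) the *zero path*. We denote its least eventual period by $P(A)$.

## 4 The Period in Games with Three Actions

**Theorem 3.** *Let $A$ be a completely mixed $3\times3$ integer game. For all sufficiently small $\eta$, the Hedge-myopic system is periodic after $O(1/\eta)$ stages, and $P(A,\eta)=T^*$.*

We first prove the corresponding statement for the linear rule. A *simple greedy cycle* is a periodic greedy path whose states within one period are pairwise distinct. Put $\nu=T^*y^*$. As in Lemma 1, the action counts of such a cycle equal $k\nu$ for an integer $k\ge1$. We have to show that $k=1$.

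Write $G_{jl}=\langle a_j,a_l\rangle$. Label the actions so that $G_{12}\ge G_{13}$ and $G_{12}\ge G_{23}$. For $\{i,i'\}=\{1,2\}$, we have
$$y_{i'}^*G_{12}+y_3^*G_{i3}=-y_i^*G_{ii}<0,$$
and therefore $G_{i3}<0$.

**Lemma 4.** *Suppose that a simple greedy cycle contains $s$ and $s-ra_3$ for an integer $r\ge1$, and that the action at $s$ is not $3$. Then the cycle contains $0$, and $G_{12}=G_{13}=G_{23}$.*

*Proof.* Let $i\in\{1,2\}$ be the action at $s$, and let $i'$ be the other one. Put $\xi_l(w)=\langle w,a_3-a_l\rangle$ for $l=1,2$.

Let $u$ be the last state before $s-ra_3$ at which action $3$ is taken. Then $\xi_1(u),\xi_2(u)\ge0$. Suppose that actions $1$ and $2$ are taken $m_1$ and $m_2$ times in between, so that
$$s=u+(r-1)a_3-m_1a_1-m_2a_2.$$
Since $i$ is greedy at $s$,
$$0\ge\xi_i(s)=\xi_i(u)+(r-1)(G_{33}-G_{i3})+m_i(G_{ii}-G_{i3})+m_{i'}(G_{12}-G_{i'3}).$$
All four terms are nonnegative, so they all vanish. Thus $\xi_i(u)=0$, $r=1$ and $m_i=0$.

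The cycle is simple and takes different actions at $s$ and $u$, so $s\ne u$. Hence $m_{i'}\ge1$ and $G_{12}=G_{i'3}$. The action at $u-a_3$ is therefore $i'$, which gives
$$0\le\langle u-a_3,a_{i'}-a_i\rangle=-\xi_{i'}(u)-(G_{12}-G_{i3}).$$
It follows that $G_{12}=G_{i3}$ and $\xi_{i'}(u)=0$. All three scores at $u$ are now equal, and their $y^*$-average is zero. By (2), $u=0$. □

**Lemma 5.** *For $n=3$, every simple greedy cycle has length $T^*$.*

*Proof.* Suppose that $k\ge2$. Delete all occurrences of $3$ from the cyclic action word. The remaining cyclic word has $k\nu_1$ ones and $k\nu_2$ twos.

Consider its windows of length $\nu_1+\nu_2$. They contain $\nu_1$ ones on average, and the counts in adjacent windows differ by at most one. So some window contains exactly $\nu_1$ ones and $\nu_2$ twos.

Let $s$ be the state at the first letter of this window. Let $s'$ be the state at the first undeleted letter after the window. These states are distinct because $k\ge2$. If action $3$ is taken $r$ times between them, then
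$$s-s'=\nu_1a_1+\nu_2a_2+ra_3=(r-\nu_3)a_3.$$
Action $3$ is taken at neither state, so Lemma 4 applies. Hence the cycle contains $0$, and all off-diagonal $G_{jl}$ equal some $-\gamma<0$. Consequently $G_{jj}=\gamma(1/y_j^*-1)$.

Follow the cycle from $0$. After $t$ steps with action counts $N$, the score of $j$ is $\gamma(t-N_j/y_j^*)$. A greedy action therefore minimizes $N_j/\nu_j$. As long as $N\le\nu$ and $N\ne\nu$, such an action has $N_j<\nu_j$. Thus $N=\nu$ after $T^*$ steps, and the path is back at $0$. This contradicts $k\ge2$. □

*Proof of Theorem 3.* By Lemma 1, only the value of the period remains to be proved. Suppose that $P(A,\eta)\ne T^*$ along a sequence $\eta\to0$.

The corresponding cycles have bounded lengths and lie in a fixed ball. Pass to a subsequence on which their action words coincide and their states converge. The differences between states depend only on the word, so the limiting states are still pairwise distinct. By the uniform convergence of $V_j^\eta$, the limit is a simple greedy cycle. Its length differs from $T^*$, contradicting Lemma 5. □

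**Remark.** For the usual rate $\eta=\sqrt{8\ln3/T}$ and large $T$, the cycle starts after $O(\sqrt T)$ stages. So the main theorem of [10] extends in full to completely mixed $3\times3$ games.

**Example 4.1.** The matrix
$$A=\begin{pmatrix}-2&1&3\\1&2&-2\\2&0&-1\end{pmatrix}$$
is simulated in [12]. Its equilibrium is $x^*=(9,1,14)/24$ and $y^*=(9,8,7)/24$. For every sufficiently small $\eta$, the least period is $24$, and the three actions of Y occur $9$, $8$ and $7$ times in it.

## 5 Unbounded Periods with Four or More Actions

**Theorem 6.** *Fix $n\ge4$. There are a constant $c>0$ and centered $n\times n$ integer games $A_M$, $M=1,2,\dots$, which all have the same equilibrium, such that $|A_M|_{\max}=O(M)$ and $P(A_M)\ge cM^2$ for all large $M$.*

The construction resembles a relaxation oscillator. A rare action starts a motion that sustains itself and excludes some other actions. This motion can stop only after a slow variable has changed appreciably.

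*Proof.* **Step 1: the games.** Let $K=6000$, $L=50K$, and
$$d_1=(2,1),\qquad d_2=(1,0),\qquad d_3=\dots=d_{n-1}=(-3,-1).$$
In $\mathbb R^n$, put $h=e_1+e_2-e_3-e_4$ and $J(w)=w_1(e_1-e_2)+w_2(e_3-e_4)$ for $w\in\mathbb R^2$.

Let $E'$ be the orthogonal complement of $\mathbf 1$, $h$ and the range of $J$. It has dimension $n-4$. Choose integer vectors $q_3,\dots,q_{n-1}$ that span $E'$ and sum to zero, and set $q_1=q_2=0$. The columns of $A_M$ are
$$a_j=MJ(d_j)+h+q_j\quad(j<n),\qquad a_n=MKJ(d_3)-Lh.$$
Each column sums to zero. Solving $A_My=0$ in the three orthogonal components shows that the kernel is spanned by
$$\Big(17K,\ 17K,\ \tfrac{16K}{n-3},\dots,\tfrac{16K}{n-3},\ 1\Big).$$
So the games are centered and share one equilibrium. Every cycle uses every action, and it has $L$ other moves for each occurrence of action $n$.

**Step 2: the scores.** Write a state of the zero path as $s=MJ(w)+zh+\chi$, with $w\in\mathbb Z^2$ and $\chi\in E'$. Put $S_j=w\cdot d_j$, so that
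$$S_1=2w_1+w_2,\qquad S_2=w_1,\qquad S_3=-3w_1-w_2.$$
Subtract $4z$ from each $s^Ta_j$ and divide by $2M^2$. A greedy action then maximizes among the numbers
$$S_j+\frac{\chi^Tq_j}{2M^2}\quad(j<n),\qquad KS_3+\zeta\quad(j=n), \tag{5}$$
where $\zeta=-2(L+1)z/M^2$.

The vector $\chi$ moves only under actions $3,\dots,n-1$, and then it takes a greedy step for $q_3,\dots,q_{n-1}$. By the argument for (4), it is bounded independently of $M$. Take $M$ so large that the terms containing $\chi$ in (5) have absolute value less than $1$. Since the $S_j$ are integers, any chosen action $j<n$ satisfies $S_j=\max(S_1,S_2,S_3)$.

The triangle with vertices $d_1,d_2,d_3$ contains $0$. Its sides lie on the lines $w_1-w_2=1$, $w_1-4w_2=1$ and $-2w_1+5w_2=1$. Hence
$$\max(S_1,S_2,S_3)\ge|w|/6. \tag{6}$$

**Step 3: action $n$ is taken near $w=0$.** By (6), a chosen action $j<n$ changes $|w|^2$ by at most $10-|w|/3$. If $|w|\ge60$, it thus decreases $|w|$ by at least $1/12$. Since $|d_j|<4$, it also preserves the disc $|w|\le64$.

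Action $n$ increases $|w|$ by less than $4K$, and $4K<L/12$. So some action $j<n$ on the cycle is taken with $|w|<60$. The next occurrence of action $n$, say at stage $t_0$, then has $|w|\le64$ and $S_3<203$. By (5) and (6), $KS_3+\zeta>-1$ at that stage, so $\zeta>-203K-1$.

Suppose now that $P(A_M)\le M^2/(2L(L+1))$. Each move changes $\zeta$ by at most $2L(L+1)/M^2$. Therefore
$$\zeta>-203K-2\quad\text{on the whole cycle}. \tag{7}$$

**Step 4: action $3$ never returns.** Put $g=\max(S_1,S_2)$. We claim that every state after stage $t_0$ satisfies

- (a) $w_2\le-K/4$ or $w_1-2w_2\ge3K/4$;
- (b) $S_3<g$.

Action $n$ adds $K(3,1)$ to $w$. So at stage $t_0+1$ we have $w_1-2w_2\ge K-64\sqrt5\ge3K/4$ and $S_3<0$. Since $S_1+S_2+S_3=0$, both conditions hold there.

Assume that they hold at some stage. By (a), $|w|\ge K/4$. By (b) and (6), $g\ge K/24=250$. By (b), the chosen action is $1$, $2$ or $n$.

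*Action $1$ or $2$.* Action $1$ decreases $w_2$ and preserves $w_1-2w_2$, so it preserves (a). Action $2$ requires $w_1+w_2\le0$. Then $w_1-2w_2\le-3w_2$, so (a) implies $w_2\le-K/4$, and action $2$ leaves $w_2$ unchanged.

In both cases $KS_3+\zeta\le g$, so $S_3<g/K+204$ by (7). The move raises $S_3$ by at most $7$ and lowers $g$ by at most $5$. Since $g\ge250$ implies $g/K+211<g-5$, condition (b) is preserved.

*Action $n$.* This move lowers $S_3$ and raises $S_1$ and $S_2$, so it preserves (b). It raises $w_1-2w_2$ by $K$. It therefore preserves (a) provided that $w_1-2w_2\ge0$ before the move. This is clear in the second case of (a). In the first case $w_2<0$, while (b) says that $5w_1+2w_2>0$ or $4w_1+w_2>0$. Hence $w_1>0$, as needed.

The claim follows by induction. By (b), action $3$ is never taken after $t_0$, although every cycle uses it. This contradiction proves the theorem with $c=1/(2L(L+1))$. □

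## 6 The Complexity of the Period

Call an $n\times n$ integer game *balanced* if all its row and column sums vanish and its rank is $n-1$. A balanced game is centered, both equilibrium strategies are uniform, and $T^*=n$.

**Theorem 7.** *(i) Given a balanced game with entries in binary, deciding whether $P(A)=T^*$ is PSPACE-complete. Moreover, there are constants $n_0$ and $c>0$ such that, for balanced games of size $n_0$, it is PSPACE-hard to distinguish $P(A)=n_0$ from $P(A)\ge2n_0|A|_{\max}^c$.*

*(ii) For infinitely many $n$, there is a balanced $n\times n$ game with $|A|_{\max}\le n^{O(1)}$ and $P(A)\ge2^{\Omega(n)}$.*

Both parts follow from an exact simulation of the following model of computation.

Encode true and false as $+1$ and $-1$. A *counter circuit* is an acyclic circuit of two-input NAND gates with inputs $\theta_1,\dots,\theta_k$. The two inputs of a gate may coincide. There are $2k$ distinct output gates $\alpha_i,\beta_i$, which feed no other gate. The circuit acts on $\kappa\in\mathbb Z^k$ by
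$$\theta_i=\operatorname{sign}(2\kappa_i-1),\qquad \kappa_i\leftarrow\kappa_i+(\alpha_i+\beta_i)/2. \tag{8}$$
Every rule that changes each counter by $-1$, $0$ or $1$, depending only on which counters are positive, has this form.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Suppose that a counter circuit has $k$ counters and $\gamma$ gates. Suppose that its run from $\kappa^0$ stays in $[-M,M]^k$, for an integer $M\ge1$, and has least eventual period $\ell$. Put $n=2\gamma+4k+4$. From the circuit, $\kappa^0$ and $M$, one can compute in time polynomial in $n$ and $\log M$ a balanced $n\times n$ game with $|A|_{\max}\le(nM)^C$ and*
$$P(A,\eta)=n\ell\qquad\text{for all }0<\eta\le(nM)^{-C}.$$

The proof has three steps. We pass from the circuit to a coordinate descent, from the descent to a greedy rule, and from the greedy rule to a game. Below, *polynomially bounded* means bounded by a fixed power of $nM$.

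### 6.1 From circuits to sign descent

Let $H$ be a symmetric integer matrix and $b$ an integer vector. *Sign descent* visits the coordinates of an integer vector $z$ cyclically and updates
$$z_g\leftarrow z_g+\operatorname{sign}F_g,\qquad F_g=b_g-(Hz)_g.$$
We call $F_g$ the *force*. A *pass* visits each coordinate once, and a *round* consists of two passes.

**Lemma 9.** *There are polynomially bounded $H$ and $b$, of dimension $\mu=\gamma+2k$ and with $H\succeq\frac12I$, for which one round performs one step of the given run. More precisely, at the start of each round, $k$ coordinates equal $2\kappa_1,\dots,2\kappa_k$ and the others are zero. No update has zero force, and all coordinates stay in $[-2M-1,2M+1]$.*

*Proof.* Call the inputs and gates *nodes*. Use one coordinate for each node and one coordinate $z_i$ for each counter. Order them as follows:

1. the inputs $\theta_i$;
2. the gates other than the $\beta_i$, in topological order;
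3. the counters $z_i$;
4. the gates $\beta_i$.

Put $B=2M+2$, $W=B^2$ and $D=4\mu W$. The diagonal entry of $H$ is $D$ for a node and $1$ for a counter. Each wire adds $W$ to the two symmetric entries joining its ends. The entry joining $z_i$ to $\theta_i$ is $-1$, and those joining $z_i$ to $\alpha_i$ and to $\beta_i$ are $-B$. All other entries vanish. Let $b_g$ be $-1$ for inputs, $W$ for gates and $0$ for counters.

*First pass.* When a node is visited, it and all gates fed by it are still zero. The force on $\theta_i$ is thus $2\kappa_i-1$, as required by (8).

The force on a gate with input values $u,u'$ is $W(1-u-u')$, plus $Bz_i$ if the gate is $\alpha_i$ or $\beta_i$. Since $|Bz_i|<W$, the gate takes the value $\operatorname{sign}(1-u-u')$. This is the NAND of $u$ and $u'$.

The force on counter $i$ is
$$-z_i+\theta_i+B(\alpha_i+\beta_i).$$
When it is visited, $\beta_i$ is still zero, so the counter moves by $\alpha_i$.

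*Second pass.* Each node has value $\pm1$ when visited. The terms of its force other than $-Dz_g$ have total absolute value at most $2\mu W<D$. So it returns to zero. When counter $i$ is visited, $\theta_i$ and $\alpha_i$ have been erased but $\beta_i$ has not. The counter therefore moves by $\beta_i$, which completes step (8).

*Positive definiteness.* Put $\lambda_i=\theta_i+B\alpha_i+B\beta_i$. The terms of $z^THz$ that involve counter $i$ are
$$z_i^2-2z_i\lambda_i\ \ge\ \tfrac12z_i^2-2\lambda_i^2\ \ge\ \tfrac12z_i^2-6W(\theta_i^2+\alpha_i^2+\beta_i^2).$$
The matrix of wire entries has operator norm at most $2\mu W$. Since $\mu\ge4$, we have $D-2\mu W-6W\ge\frac12$. Hence $H\succeq\frac12I$. □

### 6.2 From sign descent to a greedy rule

A myopic player does not follow a prescribed order of updates. The next lemma builds that order into the scores.

Let $z^0$ be the initial vector in Lemma 9. Substitute $c=z-z^0$ and replace $b$ by $b-Hz^0$. The descent now starts at $c=0$ and satisfies $|c_g|\le R_0:=4M+1$.

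Number its coordinates $3,\dots,m$, where $m=\mu+2$. Add two coordinates $c_1,c_2$, uncoupled from the others, with matrix block and biases
$$\begin{pmatrix}2&-1\\-1&2\Lambda\end{pmatrix},\qquad b_1=0,\qquad b_2=3\Lambda.$$
The integer $\Lambda\ge2$ is chosen below. The enlarged matrix, again called $H$, satisfies $H\succeq\frac12I$.

The very first force on $c_1$ is zero, and we let this move be $+1$. Direct substitution shows that no later update has zero force. At the ends of successive passes,
$$(c_1,c_2)=(1,1),\ (0,2),\ (1,1),\ (0,2),\dots \tag{9}$$

Introduce $n=2m$ actions $(g,\pm)$, with $(1,+)$ listed first. Action $(g,\pm)$ stands for the move $c_g\leftarrow c_g\pm1$. Let $N\in\mathbb Z^n$ count the moves made so far.

**Lemma 10.** *There is a polynomially bounded symmetric integer matrix $G$ such that:*

*(i) $G\mathbf 1=0$, and $N^TGN\ge|N|^2/n^2$ for all real vectors $N\perp\mathbf 1$;*

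*(ii) at every step after the first, the move of the enlarged descent is the unique maximizer of $V=-GN$.*

*Proof.* Define the linear functions
$$c_g=N_{g,+}-N_{g,-},\qquad r_g=N_{g,+}+N_{g,-},\qquad p_g=r_{g-1}-r_g\quad(2\le g\le m).$$
Set $p_1=p_{m+1}=b_{m+1}=c_{m+1}=0$. Along the descent, $p=0$ at the start of a pass, and $p=e_g$ when coordinate $g\ge2$ is next. Define $G$ by
$$N^TGN=\Gamma\sum_{g=2}^mp_g^2-2\sum_{g=2}^mb_gp_gc_g+c^THc,$$
where the integer $\Gamma\ge1+4\max_gb_g^2$ is chosen below.

(i) Both $p$ and $c$ vanish at $N=\mathbf 1$, so $G\mathbf 1=0$. Since $2|b_gp_gc_g|\le4b_g^2p_g^2+c_g^2/4$, we have
$$N^TGN\ge|p|^2+|c|^2/4.$$
If $N\perp\mathbf 1$, then $\sum_gr_g=0$. Hence $|r_g|\le\sum_l|p_l|$ for each $g$, and $|r|^2\le m^2|p|^2$. Therefore
$$|N|^2=\tfrac12(|r|^2+|c|^2)\le n^2\,N^TGN.$$

(ii) Differentiating the quadratic form gives
$$V_{g,\pm}=\Gamma(p_g-p_{g+1})-b_gc_g+b_{g+1}c_{g+1}\pm\big(b_gp_g-(Hc)_g\big). \tag{10}$$
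Put
$$U_g=R_0\Big(2|b_g|+|b_{g+1}|+\sum_l|H_{gl}|\Big).$$
Along the descent, $U_g$ bounds the absolute value of the terms of (10) that do not contain $\Gamma$. For $g\ge3$, it does not depend on $\Lambda$. Choose first
$$\Lambda=2+\max_{g\ge3}U_g,\qquad\text{and then}\qquad\Gamma=1+4\max_gb_g^2+2\max_gU_g.$$

Suppose that coordinate $g\ge2$ is next. The $\Gamma$-term in (10) equals $\Gamma$ for the pair $(g,\pm)$ and is nonpositive for every other pair. So the maximum lies in this pair. Within it, $V_{g,+}-V_{g,-}=2F_g\ne0$, and the correct move is selected.

Suppose instead that a pass has just ended. Then $p=0$, and $c_2\ge1$ by (9). Formula (10) gives
$$V_{1,\pm}=3\Lambda c_2\pm F_1,\qquad V_{2,\pm}\le-\Lambda c_2+1+U_3<0,\qquad V_{g,\pm}\le U_g<\Lambda\quad(g\ge3).$$
So the unique maximizer is $(1,\operatorname{sign}F_1)$. □

### 6.3 From the greedy rule to a game

*Proof of Theorem 8.* By Lemma 10(i), $G$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. An exact rational $LDL^T$ decomposition, followed by square roots of the pivots, gives $G=Q^TQ$ with $Q$ of size $(n-1)\times n$. Let the columns of $O$ be an orthonormal basis of $\mathbf 1^\perp$, obtained by Gram–Schmidt from the vectors $e_i-e_{i+1}$. Put $S=OQ$. Then $S^TS=G$, and all row and column sums of $S$ vanish.

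Let $\Theta$ be a positive integer. For $i,j<n$, choose an integer $A_{ij}$ within distance $1$ of $\Theta S_{ij}$. This takes polynomial time, because it only requires approximating square roots of rationals. Fill in the last row and column so that all row and column sums vanish.

The entries of $A-\Theta S$ have absolute value at most $1$ in the upper block, at most $n-1$ on the border, and at most $(n-1)^2$ in the corner. So the Frobenius norm of $A-\Theta S$ is at most $n^2$. If $\Theta>n^3$, Lemma 10(i) shows that $A$ is injective on $\mathbf 1^\perp$. Thus $A$ is balanced.

Along the descent, any two coordinates of $N$ differ by at most $R_0+1$. The projection $\hat N$ of $N$ onto $\mathbf 1^\perp$ therefore satisfies $|\hat N|\le R_1:=n(R_0+1)$. In operator norm,
$$\|\Theta^{-2}A^TA-G\|_{\rm op}\le\frac{2n^2\|G\|_{\rm op}^{1/2}}{\Theta}+\frac{n^4}{\Theta^2}.$$
Choose a polynomially bounded $\Theta>n^3$ that makes this at most $1/(4R_1)$.

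In the game $A$, the state after action counts $N$ is $s=-A\hat N$. Hence $\Theta^{-2}s^Ta_j$ is within $1/4$ of the integer $V_j$. By Lemma 10(ii), the move of the descent is the unique greedy action at every stage after the first. At the first stage all actions tie, and rule (1) selects $(1,+)$.

Both $|s|$ and $|A|_{\max}$ are polynomially bounded. By Lemma 2(i) and induction, the Hedge-myopic system follows the descent forever whenever $\eta\le(nM)^{-C}$, for a suitable absolute $C$.

It remains to compute the period. Both $s$ and $(p,c)$ determine, and are determined by, $N$ modulo $\mathbf 1$. Consider a state at the start of a round other than the first. It can recur only when $p=0$ and $(c_1,c_2)=(0,2)$, that is, at the start of another such round. By Lemma 9, it recurs exactly when $\kappa$ does. A round has $n$ stages, so the states have least eventual period $n\ell$. As in Lemma 1, so do the actions. □

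### 6.4 Proof of Theorem 7

*Membership in PSPACE.* The number $\rho^2$ in (2) is a positive rational of polynomial bit length. By (4), all states of the zero path have polynomial bit length, so there are at most exponentially many of them. Lemma 2(ii) computes each move in polynomial time. Run the path with a binary stage counter until it must have entered its cycle. Then test whether the state recurs after $n$ more stages. Since $n$ divides $P(A)$, this decides the problem in polynomial space.

*Hardness.* Fix a one-tape Turing machine that decides a PSPACE-complete language in polynomial space, for example the true quantified Boolean formulas [15].

We use the classical simulation by counters [13]. Let the tape alphabet have $\sigma$ symbols, with the blank encoded as $0$. Store the parts of the tape on the two sides of the head as two integers in base $\sigma$. Moving the head requires multiplication and division by $\sigma$. A fixed program performs these using increments, decrements, zero tests and one auxiliary counter. On an input with space bound $h$, all counters stay below $\sigma^{h+2}$.

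Represent the current instruction by one further counter per instruction, exactly one of which equals $1$ while the rest equal $0$. Add two more counters, with initial values $M$ and $0$. After acceptance, the program changes nothing. After rejection, it forever transfers these $M$ units from one counter to the other and back, one at a time.

This is a single counter circuit, independent of the input. So Theorem 8 produces games of one size $n_0$. Take $M=\max(n_0,\sigma^{h+2})$. Both $M$ and the initial counters have polynomial bit length, so the game is computed in polynomial time.

If the machine accepts, then $\ell=1$ and $P(A)=n_0$. If it rejects, then $\ell\ge2M$. Since $|A|_{\max}\le M^{2C}$, we obtain $P(A)\ge2n_0|A|_{\max}^{1/(2C)}$. This proves (i).

*Exponential periods.* Let $k$ counters with values in $\{0,1\}$ hold a binary number. Adding one modulo $2^k$ is a rule of the form (8) with $O(k)$ gates. Theorem 8 with $M=1$ gives $n=\Theta(k)$, $|A|_{\max}\le n^C$ and $P(A)=n2^k$. This proves (ii). □

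**Remark.** In the games of part (ii), it suffices that $\eta\le n^{-C}$. On these games, a method that waits for a full cycle before returning an exact equilibrium needs exponentially many stages, although the equilibrium is uniform.

## 7 Conclusion and Future Work

For completely mixed integer games and small learning rates, the period formula of Guo and Mu holds with three actions and fails for every larger size. From four actions on, the equilibrium does not even bound the period. At some fixed size, deciding whether the formula holds is PSPACE-complete.

We have not optimized $n_0$, and the complexity of the period for sizes between $4$ and $n_0$ remains open. In particular, we do not know whether the period of a $4\times4$ game can be computed in polynomial time. The results also do not address large learning rates or games that are not completely mixed.
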